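\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Residual stress and the energy of periodic\\ non-Euclidean plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the F\"oppl-von K\'arm\'an energy of an annular plate whose target
metric has constant negative Gaussian curvature. We give a short, self-contained
proof of the bounds of Gemmer and Venkataramani for the least energy of a
deformation with $n$ waves. The lower bound comes from expanding the stretching
energy about the flat solution and applying Parseval's identity on circles. The
same argument raises the known lower bound from order $n\tau^2$ to the optimal
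order $n^2\tau^2$, where $\tau$ is the dimensionless thickness. All constants are
explicit.
\end{abstract}

\section{Introduction}

\subsection{Non-Euclidean model of plates}
A leaf or a hydrogel that swells unevenly usually has no stress free shape. The
non-Euclidean model describes the swelling by a target metric on the mid-surface
and charges the sheet both for departing from this metric and for bending
\cite{ESK}. For nearly flat metrics the three dimensional energy reduces to a
F\"oppl-von K\'arm\'an (FvK) functional \cite{LMP}, which is the setting of this
paper.

\subsection{Motivation for this study and earlier work}
Gels with constant negative target curvature are observed to form $n$ waves, with
$n$ increasing as the gel is made thinner \cite{KVS}. To test whether energy
minimization accounts for this, Gemmer and Venkataramani studied the infimum of
the FvK energy $\mathcal{E}_\tau$ over the set $\mathcal{A}_n$ of deformations of
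an annulus with $n$ waves. Their main result \cite[theorems 1.3 and 6.7]{GV} is
that there are constants $c,C>0$ such that, for all $n\geq2$ and $\tau>0$,
\begin{equation}\label{GVbound}
\min\{cn\tau^2,\mathcal{F}/2\}\leq\inf_{\mathcal{A}_n}\mathcal{E}_\tau
\leq\min\{Cn^2\tau^2,\mathcal{F}\},
\end{equation}
where $\mathcal{F}$ is the least energy of a flat deformation. The same powers
$n$ and $n^2$ appear in \cite{Thesis,GVreview}, and we know of no other proof or
sharper bound.

The idea in \cite{GV} is that a rapidly oscillating sheet with little bending
energy has small slopes, and therefore stretches almost as much as a flat sheet.
There it is carried out in five lemmas, using Poincar\'e and Green's function
estimates on sectors, an absorption argument for the Hessian in polar
coordinates, a separate treatment of $n=2$, and an interpolation inequality that
bounds the slope in $L^4$. We keep the idea and remove these steps. The stretching
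energy is convex in the strain, so it lies above its tangent at the flat
solution, and this tangent is controlled by the $L^2$ norm of the slope.

The ingredients have precedents. Efrati, Sharon and Kupferman \cite{Buckling}
used the stress of the flat solution, together with Fourier series in the angle,
to study linear stability; the quadratic form in (\ref{tangent}) below is the
FvK version of a term in their second variation. Convexity about a planar
minimizer is a familiar source of lower bounds in wrinkling problems; see Bella
and Kohn \cite{BK}. The out-of-plane displacement in our upper bound is the one
constructed in \cite{GV11,GV}.

\subsection{Structure of paper and main results}
In section 2 we define the energy, the inner radius $r_0$ and the Poisson ratio
$\nu$. In section 3 we write down the flat solution and compare every deformation
with it. In section 4 we write down an isometric immersion with $n$ waves. In
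section 5 we complete the proof of the following theorem.

\begin{theorem}\label{main}
Let $0<r_0<1$ and $-1<\nu<1$. Then $\mathcal{F}=\pi(1+\nu)(1-r_0^2)^3/48$, and for
every $n\in\{2,3,\ldots\}$ and $\tau>0$,
\begin{equation*}
\min\left\{\mathcal{F}(n-1)^2\tau^2,\ \mathcal{F}\right\}
\leq\inf_{\mathcal{A}_n}\mathcal{E}_\tau
\leq\min\left\{\frac{\pi(1-r_0^2)}{1-\nu}\,n^2\tau^2,\ \mathcal{F}\right\}.
\end{equation*}
\end{theorem}

\noindent Since $(n-1)^2\geq n^2/4$, this gives (\ref{GVbound}) with
$c=\mathcal{F}/4$, and even with $n^2$ in place of $n$ and $\mathcal{F}$ in place
of $\mathcal{F}/2$ on the left. No result from the works cited above is used in
the proof. Section 6 discusses what the theorem says about shape selection.

\section{F\"oppl-von K\'arm\'an energy for metrics with constant negative
Gaussian curvature}

We use the dimensionless formulation of \cite{GV}. Fix $0<r_0<1$ and $-1<\nu<1$,
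and let $B=\{r_0<r<1\}\subset\mathbb{R}^2$, with polar coordinates $(r,\theta)$
and orthonormal frame $\mathbf{e}_r,\mathbf{e}_\theta$. A deformation is a pair
$(\chi,\eta)\in\mathcal{A}=W^{1,2}(B,\mathbb{R}^2)\times W^{2,2}(B,\mathbb{R})$ of
in-plane and out-of-plane displacements. Its \textbf{in-plane strain} is
\begin{equation*}
\gamma(\chi,\eta)=D\chi+(D\chi)^T+\nabla\eta\otimes\nabla\eta-\mathbf{g}_1,\qquad
\mathbf{g}_1=\frac{r^2}{3}\,\mathbf{e}_\theta\otimes\mathbf{e}_\theta
=\frac13\begin{pmatrix}y^2&-xy\\-xy&x^2\end{pmatrix}.
\end{equation*}
The \textbf{elastic energy} is $\mathcal{E}_\tau=\mathcal{S}+\tau^2\mathcal{B}$,
with stretching and bending parts
\begin{equation*}
\mathcal{S}[\chi,\eta]=\int_BQ(\gamma(\chi,\eta))\,\rmd A,\qquad
\mathcal{B}[\eta]=\int_BQ(D^2\eta)\,\rmd A,
\end{equation*}
where $Q(M)=(1-\nu)^{-1}(\tr M)^2-2\det M$ for symmetric matrices $M$. The
associated bilinear form is
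\begin{equation*}
Q(M,N)=\tr(MN)+\frac{\nu}{1-\nu}\tr M\,\tr N.
\end{equation*}
If $M$ has eigenvalues $\lambda_1,\lambda_2$ and
$|M|^2=\lambda_1^2+\lambda_2^2$, then
\begin{equation}\label{coercive}
Q(M)=\frac{\lambda_1^2+2\nu\lambda_1\lambda_2+\lambda_2^2}{1-\nu}
\geq\frac{1-|\nu|}{1-\nu}\,|M|^2\geq\frac{1+\nu}{2}\,|M|^2.
\end{equation}

The \textbf{flat energy} is $\mathcal{F}=\inf_\chi\mathcal{S}[\chi,0]$. The set
$\mathcal{A}_n$ of \textbf{$n$-periodic deformations} consists of those
$(\chi,\eta)\in\mathcal{A}$ for which $\eta$ is zero on the rays $\theta=0$ and
$\theta=\pi/n$ and
\begin{equation}\label{anti}
\eta(r,\theta+\pi/n)=-\eta(r,\theta).
\end{equation}
In particular $\eta$ has period $2\pi/n$ in $\theta$. No symmetry is required of
$\chi$.

\section{Flat solution}

Up to a factor $1+\nu$, the radial and hoop stresses of the flat solution will be
\begin{equation*}
p(r)=\frac{(1-r^2)(r^2-r_0^2)}{8r^2},\qquad
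q(r)=\frac18\left(1+r_0^2-3r^2+\frac{r_0^2}{r^2}\right).
\end{equation*}
On $[r_0,1]$ these functions satisfy
\begin{equation}\label{pq}
(rp)'=q,\qquad(rq)'=p-r^2,\qquad p(r_0)=p(1)=0,\qquad p\geq0,\qquad
q\geq-\tfrac14.
\end{equation}
The three equalities express force balance, compatibility and the free boundary
condition, and they are how $p$ and $q$ are found.

\begin{lemma}\label{flat}
The flat energy is $\mathcal{F}=\pi(1+\nu)(1-r_0^2)^3/48$, and every
$(\chi,\eta)\in\mathcal{A}$ satisfies
\begin{equation*}
\mathcal{S}[\chi,\eta]\geq\mathcal{F}-\frac{1+\nu}{2}\int_B|\nabla\eta|^2\,\rmd A.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\chi_f=u(r)\mathbf{e}_r$ with $2u=r(q-\nu p)+r^3/3$. By (\ref{pq}), in the
polar frame,
\begin{equation*}
\gamma_f:=\gamma(\chi_f,0)=\mathrm{diag}\left(2u',\ \frac{2u}{r}-\frac{r^2}{3}\right)
=\mathrm{diag}(p-\nu q,\ q-\nu p).
\end{equation*}
Hence $Q(\gamma_f,M)=(1+\nu)(pM_{rr}+qM_{\theta\theta})$ for every symmetric $M$.
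A field $\psi=a\mathbf{e}_r+b\mathbf{e}_\theta\in W^{1,2}(B,\mathbb{R}^2)$ has
$(D\psi)_{rr}=\partial_ra$ and $(D\psi)_{\theta\theta}=(a+\partial_\theta b)/r$.
Since $q=(rp)'$ and $p$ vanishes at both edges,
\begin{equation}\label{orth}
\int_BQ\big(\gamma_f,D\psi+(D\psi)^T\big)\,\rmd A
=2(1+\nu)\int_0^{2\pi}\!\!\int_{r_0}^1
\big[\partial_r(rpa)+\partial_\theta(qb)\big]\,\rmd r\,\rmd\theta=0.
\end{equation}

Now let $\gamma=\gamma(\chi,\eta)$ and $\psi=\chi-\chi_f$, so that
$\gamma-\gamma_f=D\psi+(D\psi)^T+\nabla\eta\otimes\nabla\eta$. Because
$Q(\gamma-\gamma_f)\geq0$, we have
$Q(\gamma)\geq Q(\gamma_f)+2Q(\gamma_f,\gamma-\gamma_f)$ pointwise. Integrating
and using (\ref{orth}),
\begin{equation}\label{tangent}
\mathcal{S}[\chi,\eta]\geq\mathcal{S}[\chi_f,0]
+2(1+\nu)\int_B\left[p\,(\partial_r\eta)^2
+q\left(\frac{\partial_\theta\eta}{r}\right)^2\right]\rmd A.
\end{equation}
The case $\eta=0$ shows that $\mathcal{S}[\chi_f,0]=\mathcal{F}$. The stated
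inequality then follows from $p\geq0$ and $q\geq-1/4$. Finally, (\ref{orth}) with
$\psi=\chi_f$ and an integration by parts give
\begin{equation*}
\mathcal{F}=-\int_BQ(\gamma_f,\mathbf{g}_1)\,\rmd A
=2\pi(1+\nu)\int_{r_0}^1r^3p\,\rmd r=\frac{\pi(1+\nu)}{48}(1-r_0^2)^3.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
Our definition of $\mathcal{F}$ as an infimum is that of \cite{GV}, but the closed
form printed in lemma 3.1 of that paper is different. The stress potential used
there retains the term $r^2\ln r$ and omits $\ln r$, whereas a single valued
displacement of the annulus requires the opposite choice. The two expressions
agree as $r_0\to0$.
\end{remark}

\section{Periodic isometric immersions}

We take the out-of-plane displacement of \cite{GV11} and supply the in-plane
displacement by a formula, so that no compatibility theorem is needed.

\begin{lemma}\label{iso}
For each $n\geq2$ there is $(\chi,\eta)\in\mathcal{A}_n$ with
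$\gamma(\chi,\eta)=0$ and
\begin{equation*}
\mathcal{B}[\eta]=\pi(1-r_0^2)\left(2+\frac{4\cot^2(\pi/n)}{1-\nu}\right)
\leq\frac{\pi(1-r_0^2)}{1-\nu}\,n^2.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\kappa=\cot(\pi/n)$. On the sector $0\leq\theta\leq\pi/n$ set
\begin{equation*}
\eta=xy-\kappa y^2=r^2\,\frac{\sin\theta\,\sin(\pi/n-\theta)}{\sin(\pi/n)},
\end{equation*}
and extend $\eta$ to $B$ by (\ref{anti}). On the two sides of the sector $\eta=0$,
while $\partial_\theta\eta$ equals $r^2$ and $-r^2$ respectively. The extension
is therefore $C^1$ and piecewise quadratic, and lies in $W^{2,\infty}(B)$. Put
$\chi=-\frac13\eta\nabla\eta\in W^{1,\infty}(B,\mathbb{R}^2)$. Then
$(\chi,\eta)\in\mathcal{A}_n$, and on the first sector
\begin{equation*}
3(\gamma+\mathbf{g}_1)=\nabla\eta\otimes\nabla\eta-2\eta\,D^2\eta
=\begin{pmatrix}y^2&-xy\\-xy&x^2\end{pmatrix}=3\mathbf{g}_1,\qquad
Q(D^2\eta)=2+\frac{4\kappa^2}{1-\nu}.
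\end{equation*}
Both conclusions are unchanged by rotations and by $\eta\mapsto-\eta$, so they
hold on every sector. Lastly, $2\leq4/(1-\nu)$ and
$4(1+\kappa^2)=4/\sin^2(\pi/n)\leq n^2$.
\end{proof}

\section{Scaling law for the elastic energy of periodic configurations}

It remains to bound the slope in lemma \ref{flat} by the bending energy. This is
Wirtinger's inequality, applied to the Cartesian components of $\nabla\eta$.

\begin{lemma}\label{slope}
If $n\geq2$ and $(\chi,\eta)\in\mathcal{A}_n$, then
\begin{equation*}
\frac{1+\nu}{2}\int_B|\nabla\eta|^2\,\rmd A\leq\frac{\mathcal{B}[\eta]}{(n-1)^2}.
\end{equation*}
\end{lemma}

\begin{proof}
By (\ref{anti}), the Fourier series in $\theta$ of $\partial_r\eta$ and
$\partial_\theta\eta$ contain only the frequencies $jn$ with $j$ odd. Hence
\begin{equation*}
w=\partial_x\eta+\mathrm{i}\,\partial_y\eta
=\mathrm{e}^{\mathrm{i}\theta}\left(\partial_r\eta
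+\frac{\mathrm{i}}{r}\,\partial_\theta\eta\right)
\end{equation*}
contains only the frequencies $jn+1$, each of modulus at least $n-1$. For almost
every $r$ the function $w(r,\cdot)$ is in $W^{1,2}$ of the circle, and Parseval's
identity gives
\begin{equation*}
(n-1)^2\int_0^{2\pi}|w|^2\,\rmd\theta\leq\int_0^{2\pi}|\partial_\theta w|^2\,\rmd\theta.
\end{equation*}
Here $|w|=|\nabla\eta|$ and
$|\partial_\theta w|=r\,|(D^2\eta)\mathbf{e}_\theta|\leq|D^2\eta|$. Integrate
against $r\,\rmd r$ and apply (\ref{coercive}).
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
The value of $\mathcal{F}$ is in lemma \ref{flat}. The upper bound follows by
testing with $(\chi_f,0)\in\mathcal{A}_n$ and with the deformation of lemma
\ref{iso}. For the lower bound, lemmas \ref{flat} and \ref{slope} show that
\begin{equation*}
\mathcal{S}+\frac{\mathcal{B}}{(n-1)^2}\geq\mathcal{F}\qquad\text{on }\mathcal{A}_n.
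\end{equation*}
With $m=\min\{(n-1)^2\tau^2,1\}$, and since $\mathcal{S},\mathcal{B}\geq0$,
\begin{equation*}
\mathcal{E}_\tau=\mathcal{S}+\tau^2\mathcal{B}
\geq m\left(\mathcal{S}+\frac{\mathcal{B}}{(n-1)^2}\right)\geq m\mathcal{F}.\qedhere
\end{equation*}
\end{proof}

The next statement sharpens corollaries 6.8 and 6.9 of \cite{GV}.

\begin{corollary}\label{cor}
Let $n\geq2$, $\tau>0$ and $n^*=\sqrt{2\pi(1-r_0^2)/\mathcal{F}}$.
\begin{enumerate}
\item If $(n-1)\tau\geq1$, the flat solution minimizes $\mathcal{E}_\tau$ over
$\mathcal{A}_n$. Otherwise $\inf_{\mathcal{A}_n}\mathcal{E}_\tau$ lies between two
positive multiples of $n^2\tau^2$ that depend only on $r_0$ and $\nu$.
\item If $n-1>n^*$, then
$\inf_{\mathcal{A}_2}\mathcal{E}_\tau\leq\inf_{\mathcal{A}_n}\mathcal{E}_\tau$, and
the inequality is strict when $n^*\tau<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first item restates theorem \ref{main}. For the second, the flat solution and
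lemma \ref{iso} with $n=2$ give
$\inf_{\mathcal{A}_2}\mathcal{E}_\tau\leq\mathcal{F}\min\{(n^*\tau)^2,1\}$. Compare
this with the lower bound in theorem \ref{main}.
\end{proof}

\section{Discussion}

The flat annulus is in tension radially and in compression along its outer edge.
Lemma \ref{flat} says that buckling can release at most the work done by this
compression, which is quadratic in the slope. Lemma \ref{slope} says that with $n$
waves the bending energy is at least of order $n^2$ times the same quantity. The
least energy with $n$ waves is therefore of order $\min\{n^2\tau^2,1\}$, and the
periodic isometric immersions of \cite{GV11} are optimal up to a constant factor
whenever $n\tau$ is bounded.

Corollary \ref{cor} supports the conclusion of \cite{GV} that global minimization
of the FvK energy does not produce more and more waves as the sheet thins. The
numerical results in \cite{GV} indicate further that two waves are preferred to
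every $n\geq3$ at every thickness. Bounds of the form (\ref{GVbound}), ours
included, do not by themselves decide this for small $n$, and we make no claim
about it here.

\end{document}
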